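# SimRes: Top-k and Thresholding SimRank Queries with Fifth-Root Dependence on the Bandit Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k and thresholding SimRank queries ask for the nodes most similar to a query node. Liu, Zou, Ge and Wei answer both by treating each node as a bandit arm. Their gap-dependent running time is $\tilde O(H)$, where $H=\sum_v\Delta_v^{-2}$ and $\Delta_v$ is the gap between the score of $v$ and the decision boundary. On a graph with $m$ edges, the single-source algorithm ExactSim gives the alternative bound $\tilde O(m+\Delta^{-2})$, where $\Delta$ is the smallest gap.

We present *SimRes*, an index-free algorithm that answers both queries with the same accuracy guarantee in expected time

$$\tilde O\Big(\min\big\{H,\ \ m^{4/5}H^{1/5},\ \ m+m^{3/4}\Delta^{-1/2}\big\}\Big)$$

for every directed graph and every query node. This improves each of the two earlier bounds by a polynomial factor whenever that bound exceeds $m$ by a polynomial factor. For $H\le m$ we prove a worst-case lower bound of $\Omega(H)$. The method also computes single-source SimRank with additive error $\varepsilon$ in $\tilde O(m+m^{3/4}/\sqrt\varepsilon)$ time.

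## 1. INTRODUCTION

SimRank [9] scores a pair of nodes in a directed graph $G=(V,E)$ by averaging the scores of their in-neighbors. Write $I(v)$ for the in-neighbors of $v$, and fix a constant $c\in(0,1)$. Then $s(u,u)=1$, and for $u\ne v$,

$$s(u,v)=\frac{c}{|I(u)|\,|I(v)|}\sum_{x\in I(u)}\sum_{y\in I(v)}s(x,y), \tag{1}$$

with $s(u,v)=0$ if either set is empty. We fix a query node $u$ and abbreviate $s(u,v)$ to $s(v)$. Let $s_1\ge\dots\ge s_{n-1}$ be the scores of the other nodes. The following two queries are those of [12]. Each takes a tolerance $\varepsilon\in(0,1/2]$, called $\varepsilon_{min}$ there, and a failure probability $\delta\in(0,1/2]$.

**Definition 1 (Top-k Query).** *Given $1\le k\le n-2$, return $k$ nodes of $V\setminus\{u\}$ that, with probability at least $1-\delta$, all have score at least $s_k-\varepsilon$.*

**Definition 2 (Thresholding Query).** *Given $\tau\in[0,1]$, return a subset of $V\setminus\{u\}$ that, with probability at least $1-\delta$, contains every $v\neq u$ with $s(v)\ge\tau+\varepsilon$ and no $v$ with $s(v)\le\tau-\varepsilon$.*

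For a top-k query, the node of rank $i$ has gap $s_i-s_{k+1}$ if $i\le k$, and gap $s_k-s_i$ otherwise. For a thresholding query, $\mathrm{gap}(v)=|s(v)-\tau|$. In both cases put

$$\Delta_v=\max\{\mathrm{gap}(v),\varepsilon\},\qquad \Delta=\min_{v\ne u}\Delta_v,\qquad H=\sum_{v\ne u}\frac1{\Delta_v^2},\qquad H_{rel}=\sum_{v\ne u}\frac{s(v)^2}{\Delta_v^2}.$$

**Motivations.** *SimTab* [12, Theorems 2 and 3] answers both queries in expected time $O(\min\{H,\theta/\varepsilon^2\}\log\frac n\delta)$. Here $\theta=\Omega(1)$ is the cost of drawing one sample for all nodes at once. To our knowledge, the best competing index-free bound comes from *ExactSim* [18], which gives $\tilde O(m+\Delta^{-2})$ when its accuracy is refined until the answer is certain.

All of these bounds are $\Omega(\Delta^{-2})$. Two nearly tied nodes at the boundary can therefore make a query far more expensive than reading the graph. That cost is unavoidable if scores are accessible only through coin flips, but an algorithm that holds the graph has more information.

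**Contributions.** We prove that both queries can be answered in expected time $\tilde O(T)$, where

$$T=\min\Big\{H,\quad m+m^{4/5}H^{1/5},\quad m+m^{2/3}H_{rel}^{1/3},\quad m+m^{3/4}\Delta^{-1/2}\Big\} \tag{2}$$

(Theorems 2 and 3). Each new term has its own role.

- The first two terms give $T\le2\min\{H,m^{4/5}H^{1/5}\}$. Once $H$ exceeds $m$, the cost grows only as the fifth root of $H$.
- The third term depends on gaps relative to scores. A query does not become harder merely because all of its scores are small.
- The fourth term lowers the exponent of $1/\Delta$ from $2$ to $1/2$. If $T_0\ge m$ is the bound of either SimTab or ExactSim, then $T=O(m^{3/4}T_0^{1/4})$.

Theorem 4 shows that the linear dependence on $H$ is necessary in the worst case when $H\le m$. Table 1 compares the bounds. Its last column describes a regime in which every earlier bound is at least quadratic.

**Table 1: Index-free query times, without logarithmic factors. Single-source methods are evaluated at accuracy $\Delta$.**

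| Method | Query time | $m=\Theta(n)$, $\Delta=1/n$ |
|---|---|---|
| Power method [13] | $nm$ | $n^2$ |
| ProbeSim [11] | $n\Delta^{-2}$ | $n^3$ |
| SimPush [15] | $m\Delta^{-1}+\Delta^{-3}$ | $n^3$ |
| SimTab [12] | $\min\{H,\theta\varepsilon^{-2}\}$ | at least $n^2$ |
| ExactSim [18] | $m+\Delta^{-2}$ | $n^2$ |
| **SimRes** | $T$ in (2) | $n^{5/4}$, and $n^{6/5}$ if $H=O(n^2)$ |

All proofs are in Section 9.2.

## 2. PRELIMINARIES

We assume $m\ge n$; otherwise read $m+n$ for $m$. Arithmetic operations and uniform random draws take unit time. Hidden constants depend only on $c$, and $\tilde O$ hides powers of $\log\frac n{\varepsilon\delta}$.

**Table 2: Notation.**

| Notation | Description |
|---|---|
| $\beta$ | $1-\sqrt c$ |
| $P$ | $P(x,y)=1/\lvert I(x)\rvert$ if $y\in I(x)$, and $0$ otherwise |
| $Q$ | $\sqrt c\,P$; each row of $Q^l$ sums to at most $c^{l/2}$ |
| $C$, $\eta$ | current candidate set and current accuracy |
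| $L$ | walk length $\lceil\log_{1/c}(2/\eta)\rceil$ |
| $K$ | work parameter, at least $K_0=\lceil8/\beta^2\rceil$ |
| $\rho$ | $4/(\beta^2K)$, so that $\rho\le1/2$ |

### 2.1 SimRank with Random Walks

A *$\sqrt c$-walk* moves from $x$ to $y$ with probability $Q(x,y)$ and stops with the remaining probability. Two walks *meet* if they occupy the same node at the same step. Tian and Xiao [16, Lemma 3] show that $s(v)$ is the probability that independent $\sqrt c$-walks from $u$ and $v$ meet.

Let $s^L(v)$ be the probability that they meet within $L$ steps. A later meeting requires both walks to survive $L+1$ steps, so

$$0\le s(v)-s^L(v)\le c^{L+1}\le\eta/2. \tag{3}$$

**Lemma 1 (Azuma–Hoeffding inequality [2]).** *Let $D_1,\dots,D_J$ be martingale differences with $|D_j|\le\gamma_j$ for constants $\gamma_j$. For $x>0$,*

$$\Pr\Big[\big|\textstyle\sum_jD_j\big|\ge x\Big]\le2\exp\Big(-x^2\big/\big(2\textstyle\sum_j\gamma_j^2\big)\Big).$$

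The procedure *MonteCarlo*$(C,\eta,\delta)$ [8, 16] simulates $\lceil8\eta^{-2}\ln(2n/\delta)\rceil$ pairs of walks for each $v\in C$. It stops them after $L$ steps and reports the fraction that meet. By (3) and Lemma 1, all its estimates have error at most $\eta$ with probability at least $1-\delta$. It takes $O(|C|\eta^{-2}\log^2\frac n{\eta\delta})$ time.

### 2.2 Linearization

A *state* is a pair $z=(t,w)$ with *level* $1\le t\le L$ and $w\in V$. For $v\ne u$, let

$$a_v(t,w)=Q^t(u,w)\,Q^t(v,w)$$

be the probability that the walks from $u$ and $v$ meet at that state. Define a matrix $A$ on states by

$$A\big((t,w),(t',y)\big)=\begin{cases}Q^{t'-t}(w,y)^2&\text{if }t'>t,\\0&\text{otherwise.}\end{cases}$$

If $g$ solves

$$(\mathrm{Id}+A)\,g=\mathbf 1, \tag{4}$$

then $s^L(v)=a_v^\top g$; see Lemma 3. This is a finite-horizon form of the diagonal correction of Maehara et al. [14].

For any $g$, all the numbers $a_v^\top g$ can be computed together in $O(mL)$ time. First compute the rows $Q^t(u,\cdot)$, and set $h_t(w)=Q^t(u,w)g(t,w)$. The required numbers are the entries of $\sum_tQ^th_t$, which Horner's rule evaluates with $L$ multiplications by $Q$. We call this a *backward pass*.

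### 2.3 Backward Push with Residues

Put $S_0=\mathrm{Id}$. For $l=1,\dots,L$, split

$$QS_{l-1}=S_l+R_l,$$

where $S_l$ keeps the entries that are at least $1/K$ and $R_l$ keeps the others. The *reserves* $S_l$ are essentially the pruned hitting probabilities of SLING [16]. As in [1, 3], we also retain the *residues* $R_l$.

**Lemma 2.** *Entrywise, $0\le S_l\le Q^l$ and $0\le R_l<1/K$. Each row of $S_l$ has at most $Kc^{l/2}$ nonzero entries, and*

$$Q^l-S_l=\sum_{i=0}^{l-1}Q^iR_{l-i}. \tag{5}$$

*All these matrices can be built, as sorted sparse rows with prefix sums, in $O(m(K+L)\log n)$ time.*

## 3. TOP-K QUERIES

### 3.1 Estimation Error from the Perspective of First Meetings

We estimate the scores of all candidates by solving (4) approximately, from level $L$ down to level 1. Row sums of $A$ can exceed 1, so an error made at one level might appear to grow at the next. The following lemma rules this out. Let $f_v(z)$ be the probability that the walks from $u$ and $v$ meet *for the first time* at state $z$.

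**Lemma 3.** *Let $g$ be any real vector on states, and let $\xi=(\mathrm{Id}+A)g-\mathbf 1$ be its defect. For every $v\ne u$:*

1. *$a_v^\top g-s^L(v)=f_v^\top\xi$, and $0\le f_v\le a_v$.*
2. *If $|\xi|\le1$ at $(t,w)$ and at all states of level greater than $t$, then $|g(t,w)|\le2$.*
3. *$\sum_za_v(z)\le s(v)/(1-c)$.*

The error is thus a weighted sum of defects, with weights that do not depend on the algorithm. With $\tilde O(mK)$ work we reduce this sum in three ways.

- We make the defect zero at $O(K)$ states. The remaining states have total weight $O(1/K)$ for every $v$.
- At the remaining states we use samples of magnitude $O(1/K)$.
- We draw about $mK/|C|$ samples per candidate.

The resulting error is about $K^{-2}\sqrt{|C|/(mK)}$. It equals $\eta$ when $mK=m^{4/5}(|C|/\eta^2)^{1/5}$, which explains the fifth root.

### 3.2 Algorithm Overview

*SimRes-Top-k* halves $\eta$ in each round. A round consists of an *estimation phase* (Line 4) and an *elimination phase* (Lines 5–10). The outer loop is standard elimination with acceptance and rejection [6, 7]. The improvement comes from the procedure *Estimate*.

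**Algorithm 1: SimRes-Top-k**
```
Input: G, u, k, ε, δ
 1  C = V \ {u};  V_out = ∅;  r_max = ⌈log₂(2/ε)⌉;  δ' = δε²/(n·r_max)
 2  for r = 1 to r_max do
 3      η = 2^(−r);  j = k − |V_out|
 4      if |C|/η² ≤ m then ŝ = MonteCarlo(C, η, δ') else ŝ = Estimate(C, η, δ')
 5      if r = r_max then return V_out and the j nodes of C with largest ŝ
 6      let ŝ₊ and ŝ₋ be the j-th and (j+1)-th largest estimates in C
 7      move every v with ŝ(v) > ŝ₋ + 2η from C to V_out
 8      delete every v with ŝ(v) < ŝ₊ − 2η from C
 9      if |V_out| = k then return V_out
10      if |V_out| + |C| = k then return V_out ∪ C
```

### 3.3 The Estimation Phase

Call a state $(t,w)$ *heavy* if $Q^t(u,w)>1/K$, and *light* otherwise. At a heavy state we evaluate $(Ag)(t,w)$ exactly. At a light state we write $(Ag)(t,w)=F(t,w)+M(t,w)$, where

$$F(t,w)=\sum_{l=1}^{L-t}\sum_yS_l(w,y)^2\,g(t+l,y),$$

$$M(t,w)=\sum_{l=1}^{L-t}\sum_y(Q^l+S_l)(w,y)\,(Q^l-S_l)(w,y)\,g(t+l,y).$$

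The sum $F$ has $O(K)$ nonzero terms and is computed directly.

**The Sample-residue algorithm.** To estimate $M$, we use the factor $Q^l+S_l$ as a sampling distribution and expand the factor $Q^l-S_l$ by (5). A draw from a nonnegative vector of total mass below 1 *fails* with the missing probability.

**Algorithm 2: Sample-residue**
```
Input: a state (t,w); the values of g at levels greater than t
1  draw l and i independently, each equal to j ≥ 0 with probability β·c^(j/2)
2  unless i < l ≤ L − t, return 0
3  draw x from P^i(w,·)
4  independently draw y from ½·P^l(w,·) + ½·c^(−l/2)·S_l(w,·)
5  if either draw fails then return 0
6  return (2/β²) · R_{l−i}(x,y) · g(t+l, y)
```

**Lemma 4.** *If $|g|\le2$ at all levels greater than $t$, the output $Y$ of Algorithm 2 satisfies $\mathrm E[Y]=M(t,w)$ and $|Y|\le\rho$. One call takes $O(L+\log n)$ time.*

**The allocation rule.** Let $\mu_v=\sum_{z\text{ light}}a_v(z)$. Define two weightings of the light states $z=(t,w)$:

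$$b_1(z)=\sum_{v\in C}\mu_v\,a_v(z),\qquad b_2(z)=\frac{Q^t(u,w)^2}{1-c}.$$

The first is adapted to the surviving candidates. The second is the squared weighting of ExactSim [18], restricted to light states. Let $b$ be the one with the smaller total, and let $B_K$ be that total.

**Lemma 5.** *There are at most $K/\beta$ heavy states, and $\mu_v\le1/(\beta K)$ for all $v\ne u$. The weighting $b$ can be computed in $O(mL)$ time. For every $v\in C$, it is positive at each light state with $a_v(z)>0$, and*

$$\sum_{z\text{ light},\ a_v(z)>0}\frac{a_v(z)^2}{b(z)}\le1. \tag{6}$$

*Moreover,*

$$B_K=O\Big(\min\Big\{\frac{|C|}{K^2},\ \sum_{v\in C}s(v)^2,\ \frac1K\Big\}\Big). \tag{7}$$

**The stopping condition.** Algorithm 3 doubles $K$ until the sampling cost is comparable to the cost of building the reserves. It needs no prior knowledge of the scores or gaps.

**Algorithm 3: Estimate**
```
Input: a nonempty set C ⊆ V \ {u};  η, δ ∈ (0, 1/2]
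 1  let K be the first of K₀, 2K₀, 4K₀, ... with B_K ≤ m·K³·η²
 2  build S_l and R_l for l ≤ L;  N = 32·ρ²·η^(−2)·ln(2n/δ)
 3  for t = L down to 1, and each state z = (t,w) do
 4      if z is heavy then
 5          compute Q^l(w,·) for l ≤ L − t, and set g(z) = 1 − (Ag)(z)
 6      else
 7          N_z = 1 + ⌊N·b(z)⌋
 8          let Ȳ(z) be the mean of N_z fresh calls to Sample-residue(z)
 9          g(z) = 1 − F(z) − Ȳ(z)
10  return ŝ(v) = a_vᵀg for all v ∈ C, using a backward pass
```

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 3 returns estimates with $|\hat s(v)-s(v)|\le\eta$ for all $v\in C$. Every execution takes $O(W\log^2\frac n{\eta\delta})$ time, where*

$$W=m+\min\bigg\{m^{4/5}\Big(\frac{|C|}{\eta^2}\Big)^{1/5},\ \ m^{2/3}\Big(\sum_{v\in C}\frac{s(v)^2}{\eta^2}\Big)^{1/3},\ \ \frac{m^{3/4}}{\eta^{1/2}}\bigg\}.$$

### 3.4 The Elimination Phase

A node leaves $C$ as soon as its estimate certifies which side of the boundary it lies on. Hence only nodes with small gaps reach the rounds with small $\eta$.

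**Lemma 6.** *Suppose every estimate computed by Algorithm 1 has error at most the $\eta$ of its round. Then the algorithm returns $k$ nodes of score at least $s_k-\varepsilon$. At the start of every round, each $v\in C$ satisfies $\Delta_v\le8\eta$.*

**Analysis.** Lemma 6 gives $|C|/\eta^2\le64H$, and it bounds the other quantities in Theorem 1 in the same way. This yields the main result.

**Theorem 2.** *SimRes-Top-k answers the top-k query with probability at least $1-\delta$. Its expected running time is $O(T\log^3\frac n{\varepsilon\delta})$, where*

$$T=\min\Big\{H,\quad m+m^{4/5}H^{1/5},\quad m+m^{2/3}H_{rel}^{1/3},\quad m+m^{3/4}\Delta^{-1/2}\Big\}.$$

**Remarks.** SimTab's term $\theta/\varepsilon^2$ can be asymptotically smaller than $T$ only when it is also smaller than $m$. The power method remains faster for extremely small gaps. Running the three algorithms in alternation, each with failure probability $\delta/3$, attains the least of their bounds up to a constant factor.

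## 4. THRESHOLDING QUERIES

The estimation phase does not depend on the type of query, so only the elimination rule changes.

**Algorithm 4: SimRes-Thres**
```
Input: G, u, τ, ε, δ
1  initialize C, V_out, r_max and δ' as in Algorithm 1
2  for r = 1 to r_max do
3      η = 2^(−r);  compute ŝ on C as in Line 4 of Algorithm 1
4      if r = r_max then return V_out ∪ {v ∈ C : ŝ(v) ≥ τ}
5      move every v with ŝ(v) ≥ τ + η from C to V_out
6      delete every v with ŝ(v) < τ − η from C
7      if C = ∅ then return V_out
```

**Theorem 3.** *SimRes-Thres answers the thresholding query with probability at least $1-\delta$. Its expected running time is $O(T\log^3\frac n{\varepsilon\delta})$, where $T$ is given by (2) with the thresholding gaps.*

The hardness $\sum_v(\mathrm{gap}(v)+\varepsilon)^{-2}$ used for this query in [12] is within a factor of 4 of $H$.

## 5. RELATED WORK

### 5.1 Algorithms for Top-k Queries

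*TopSim* [10] explores the neighborhood of the query node level by level. *SimTab* [12] introduced the bandit formulation and the gap-dependent analysis that we improve. It also combines forward push with sampling, but its asymptotic bound is the same with and without that optimization.

### 5.2 Single-Source Algorithms

Several of our ingredients come from this literature.

- Maehara et al. [14] express the diagonal correction as the solution of a linear system, which they solve with sampled coefficients. The backward pass is also theirs.
- *SLING* [16] interprets the correction through meeting probabilities and builds the pruned tables used in Section 2.3.
- *SimPush* [15] singles out states of large hitting probability as *attention nodes*. Our heavy states are defined in the same way. SimPush discards the other states, so it needs a threshold of order $\eta$.
- *ExactSim* [18] is the closest predecessor of Algorithm 3. It allocates samples by squared PageRank and evaluates the first steps of the walks deterministically. Both it and SimPush use the first-meeting recursion behind Lemma 3.

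Our additions are the martingale analysis of the defects, the sampler for squared transition probabilities, the weighting $b_1$, and the bounds obtained by combining them with these ingredients. Index-based methods [16, 17, 19] move work into preprocessing. All of our bounds include the time to build every table used.

### 5.3 Other Related Work

Backward push is due to Andersen et al. [1]. Estimating a transition probability by sampling its push residues is due to Banerjee and Lofgren [3], and (5) is their invariant written for all targets at once. Recent work gives lower bounds and instance-optimality results for personalized PageRank [4, 5]. It concerns a single walk, where no first-meeting correction arises.

## 6. A LOWER BOUND

The improvement in Theorems 2 and 3 begins at $H\approx m$, and in the worst case it cannot begin earlier. Consider algorithms that know $V$ and access the edges by *probes*. A probe returns an in-degree, an out-degree, a specified entry of an in-list or out-list, or whether a specified edge exists.

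**Theorem 4.** *Let $h\ge8$ be even, let $D$ be a multiple of $h$ with $h^2\le D\le k$, and let $\varepsilon\le c^2/h$. There is a family of graphs with $n=\Theta(k)$ and $m=\Theta(kD)$ on which the top-k query and the thresholding query with $\tau=c^2/2$ both have $H=\Theta(kh^2)$. Any algorithm that answers either query with probability at least $2/3$ on every member makes $\Omega(H)$ probes in expectation on some member.*

Up to constant factors, these parameters cover the whole range $n\le H\le m\le n^2$. The construction hides its random bits in degree-preserving edge swaps, a device also used for PageRank lower bounds [4].

## 7. CONCLUSIONS

The bandit hardness $H$ describes the worst-case cost of top-k and thresholding SimRank queries up to $H\approx m$. Beyond that point, $\tilde O(m^{4/5}H^{1/5})$ time suffices. We do not know whether the exponent $1/5$ is optimal. The results are asymptotic: we have not optimized constants or run experiments, and the residue tables can occupy space comparable to the running time.

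## 9. APPENDIX

### 9.1 Single-Source and Single-Pair Queries

**Corollary 1.** *Without an index, SimRank can be computed to additive error $\varepsilon$:*

1. *from one source to all nodes, with probability $1-\delta$, in $\tilde O(m+m^{3/4}\varepsilon^{-1/2})$ time;*
2. *for one pair, with probability $1-\delta$, in $\tilde O(m+m^{4/5}\varepsilon^{-2/5})$ time;*
3. *from one source to all nodes, deterministically, in $O(m\varepsilon^{-1/2}\log^2\frac n\varepsilon)$ time.*

Since $m^{3/4}\varepsilon^{-1/2}=m^{3/4}(\varepsilon^{-2})^{1/4}$, the first bound never exceeds the $\tilde O(m+\varepsilon^{-2})$ bound of [18] by more than logarithmic factors. It is polynomially smaller when $\varepsilon^{-2}$ is polynomially larger than $m$.

### 9.2 Proofs

**Proof of Lemma 2.** Nonnegativity and the bound on $R_l$ follow from the definition. Induction gives $S_l\le QS_{l-1}\le Q^l$. A row of $S_l$ therefore sums to at most $c^{l/2}$. Its nonzero entries are at least $1/K$, so there are at most $Kc^{l/2}$ of them. Equation (5) follows by induction from

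$$Q^l-S_l=Q(Q^{l-1}-S_{l-1})+R_l.$$

To form row $x$ of $QS_{l-1}$, merge the rows of $S_{l-1}$ indexed by $I(x)$ in a balanced search tree. Over all $x$, this takes $O(m(1+Kc^{(l-1)/2})\log n)$ time. Summing over $l\le L$ gives the stated bound. ∎

**Proof of Lemma 3.** Suppose the walks from $u$ and $v$ meet at $z$. Since $u\ne v$, their first meeting is either at $z$ or at a state $z'$ of lower level. Given a first meeting at $z'$, they continue as independent walks from the same node, and meet at $z$ with probability $A(z',z)$. Hence

$$a_v^\top=f_v^\top(\mathrm{Id}+A).$$

Also $s^L(v)=f_v^\top\mathbf 1$. Multiplying the first identity by $g$ and subtracting the second gives the equation in part 1. The inequalities $0\le f_v\le a_v$ hold by definition.

For $t'>t$, let $Z((t,w),(t',y))$ be the probability that two independent walks from $w$ have their first meeting after step 0 at node $y$ and step $t'-t$. Set all other entries of $Z$ to zero. Each row of $Z$ sums to at most $c$, because both walks must survive one step.

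The same first-meeting decomposition gives $A=Z(\mathrm{Id}+A)$. Thus $\mathrm{Id}-Z$ is the inverse of $\mathrm{Id}+A$, and

$$g(z)=\big(1+\xi(z)\big)-\sum_{z'}Z(z,z')\big(1+\xi(z')\big).$$

Only states of higher level than $z$ occur in the sum. Under the hypothesis of part 2, the first term lies in $[0,2]$ and the sum lies in $[0,2c]$. This proves part 2.

Finally, $d=(\mathrm{Id}-Z)\mathbf 1$ has zero defect, and all its entries are at least $1-c$. By part 1,

$$(1-c)\sum_za_v(z)\le a_v^\top d=s^L(v)\le s(v).\qquad∎$$

**Proof of Lemma 4.** Since $c^{-l/2}S_l\le P^l$, both vectors used in Lines 3 and 4 have mass at most 1. The pair $(l,i)$ has probability $\beta^2c^{(l+i)/2}$. Therefore

$$\begin{aligned}
\mathrm E[Y]&=\sum_{l=1}^{L-t}\sum_{i=0}^{l-1}\sum_{x,y}c^{(l+i)/2}\,P^i(w,x)\,\big(P^l+c^{-l/2}S_l\big)(w,y)\,R_{l-i}(x,y)\,g(t+l,y)\\
&=\sum_{l=1}^{L-t}\sum_y(Q^l+S_l)(w,y)\,\Big(\sum_{i=0}^{l-1}Q^iR_{l-i}\Big)(w,y)\,g(t+l,y).
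\end{aligned}$$

By (5), this equals $M(t,w)$. Also $|Y|\le(2/\beta^2)(1/K)\cdot2=\rho$.

The geometric draws can be abandoned once they exceed $L$. A draw from $P^i(w,\cdot)$ or $P^l(w,\cdot)$ is a walk of at most $L$ steps, which fails if it must leave a node with no in-neighbor. A draw from $c^{-l/2}S_l(w,\cdot)$ and a lookup in $R_{l-i}$ each take one binary search. ∎

**Proof of Lemma 5.** For every node $x$,

$$\sum_{t,w}Q^t(x,w)\le\sum_{t\ge1}c^{t/2}\le1/\beta. \tag{8}$$

Taking $x=u$ shows that at most $K/\beta$ states are heavy. Taking $x=v$, and using $Q^t(u,w)\le1/K$ at light states, gives $\mu_v\le1/(\beta K)$.

One backward pass, applied to the indicator of the light states, computes all $\mu_v$. Next,

$$b_1(t,w)=Q^t(u,w)\sum_{v\in C}\mu_vQ^t(v,w).$$

The inner sums are obtained by multiplying one row vector by $Q$ a total of $L$ times. So both weightings take $O(mL)$ time.

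Fix $v\in C$. At a light state with $a_v(z)>0$, we have $b_1(z)\ge\mu_va_v(z)>0$ and $b_2(z)>0$. If there is no such state, (6) is trivial. Otherwise, summing over these states gives

$$\sum_z\frac{a_v(z)^2}{b_1(z)}\le\sum_z\frac{a_v(z)}{\mu_v}=1,$$

$$\sum_z\frac{a_v(z)^2}{b_2(z)}\le(1-c)\sum_{t,w}Q^t(v,w)^2\le(1-c)\sum_{t\ge1}c^t\le1.$$

This proves (6) for either choice of $b$.

The total of $b_1$ is $\sum_{v\in C}\mu_v^2$. This is at most $|C|/(\beta K)^2$. By Lemma 3(3), it is also at most $(1-c)^{-2}\sum_{v\in C}s(v)^2$. By lightness and (8), the total of $b_2$ is at most $1/((1-c)\beta K)$. These three bounds give (7). ∎

**Proof of Theorem 1.** *Boundedness.* We show by downward induction on the level that $|\xi(z)|\le1$ and $|g(z)|\le2$ in every execution. The defect $\xi(z)$ depends only on $g(z)$ and on values at higher levels, so it is fixed once $z$ has been processed.

At a heavy state, $\xi(z)=0$. At a light state,

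$$\xi(z)=g(z)+F(z)+M(z)-1=M(z)-\bar Y(z). \tag{9}$$

By the induction hypothesis, which is vacuous at level $L$, Lemma 4 applies. Thus $|\xi(z)|\le2\rho\le1$. In both cases Lemma 3(2) gives $|g(z)|\le2$.

*Accuracy.* Fix $v\in C$, and let $Y_{z,j}$ be the $j$-th sample drawn at $z$. By Lemma 3(1) and (9),

$$\hat s(v)-s^L(v)=\sum_{z\text{ light}}\ \sum_{j=1}^{N_z}\frac{f_v(z)}{N_z}\big(M(z)-Y_{z,j}\big). \tag{10}$$

Order the terms as the samples are drawn. The numbers $K$, $N_z$ and $f_v(z)$ are not random. The value $M(z)$ is determined by samples at higher levels, all of which are drawn earlier. By Lemma 4, it is the conditional mean of $Y_{z,j}$ given the preceding samples.

The terms of (10) are therefore martingale differences. The term indexed by $(z,j)$ has magnitude at most $2\rho a_v(z)/N_z$. Since $N_z\ge Nb(z)$, inequality (6) bounds the sum of the squares of these magnitudes by

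$$4\rho^2\sum_{z\text{ light}}\frac{a_v(z)^2}{N_z}\le\frac{4\rho^2}{N}.$$

Lemma 1 now gives

$$\Pr\big[|\hat s(v)-s^L(v)|\ge\eta/2\big]\le2\exp\Big(-\frac{N\eta^2}{32\rho^2}\Big)=\frac\delta n.$$

A union bound over $C$, together with (3), proves the accuracy claim.

*The value of $K$.* Let $\kappa$ be the constant hidden in (7). The test $B_K\le mK^3\eta^2$ succeeds whenever any one of the following holds:

$$K^5\ge\frac{\kappa|C|}{m\eta^2},\qquad K^3\ge\frac{\kappa\sum_{v\in C}s(v)^2}{m\eta^2},\qquad K^4\ge\frac{\kappa}{m\eta^2}.$$

So either $K=K_0$, or $K/2$ violates all three. In both cases $mK=O(W)$.

*Running time.* Put $\lambda=\log\frac n{\eta\delta}$, so that $L=O(\lambda)$. The costs are as follows.

- Line 1 makes $O(\log K)$ trials, each taking $O(mL)$ time.
- The tables take $O(m(K+L)\log n)$ time.
- The $O(K)$ heavy states take $O(mL)$ time each.
- The at most $nL$ sums $F(z)$ take $O(K+L)$ time each.
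- There are at most $nL+NB_K$ samples, each taking $O(\lambda)$ time. Since $N=O(\lambda K^{-2}\eta^{-2})$ and $B_K\le mK^3\eta^2$, their number is $O(\lambda mK)$.
- The final backward pass takes $O(mL)$ time.

The total is $O(\lambda^2mK)=O(\lambda^2W)$. ∎

**Proof of Lemma 6.** First note that the algorithm is well defined for arbitrary estimates. Line 7 accepts only nodes among the $j$ highest estimates, and Line 8 deletes only nodes outside them. Lines 9 and 10 then ensure that $0<j<|C|$ at the start of every round.

Fix a set $V^*$ of $k$ nodes with the largest scores, breaking ties as in the definition of the gaps. We show that

$$V_{out}\subseteq V^*\subseteq V_{out}\cup C$$

is an invariant. It holds initially. If it holds at the start of a round, then $C\cap V^*$ consists of $j$ highest-scoring nodes of $C$. Put

$$s_+=\min_{v\in C\cap V^*}s(v)\ge s_k,\qquad s_-=\max_{v\in C\setminus V^*}s(v)\le s_{k+1}.$$

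These are the $j$-th and $(j+1)$-th largest scores in $C$. Changing every value by at most $\eta$ changes each order statistic by at most $\eta$, so $|\hat s_\pm-s_\pm|\le\eta$.

An accepted node has $s(v)>\hat s_-+\eta\ge s_-$, so it lies in $V^*$. A deleted node has $s(v)<\hat s_+-\eta\le s_+$, so it lies outside $V^*$. This proves the invariant, and shows that Lines 9 and 10 return $V^*$.

In the last round, $\eta\le\varepsilon/2$. Every node taken from $C$ in Line 5 has an estimate of at least $s_+-\eta$. Its score is therefore at least $s_+-2\eta\ge s_k-\varepsilon$.

It remains to bound the gaps. Consider a round other than the last, and a node $v\in C$ with $\mathrm{gap}(v)>4\eta$.

- If $v\in V^*$, then $\hat s(v)>s_{k+1}+3\eta\ge\hat s_-+2\eta$, so $v$ is accepted.
- If $v\notin V^*$, then $\hat s(v)<s_k-3\eta\le\hat s_+-2\eta$, so $v$ is deleted.

A survivor thus has gap at most $8\eta'$, where $\eta'=\eta/2$ is the accuracy of the next round. In the first round, every gap is at most $1\le8\eta$. Finally, $\varepsilon<4\eta$ in every round by the choice of $r_{max}$. Hence $\Delta_v\le8\eta$ throughout. ∎

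**Proof of Theorem 2.** Put $\lambda=\log\frac n{\varepsilon\delta}$. There are $O(\lambda)$ rounds, and $\log\frac n{\eta\delta'}=O(\lambda)$ in each. Let $\mathcal E$ be the event that all estimates meet their accuracy. Each round uses fresh randomness, so

$$\Pr[\text{not }\mathcal E]\le r_{max}\,\delta'=\delta\varepsilon^2/n\le\delta.$$

On $\mathcal E$ the answer is correct by Lemma 6.

Consider any round, and put $X=|C|/\eta^2$. If $X\le m$, the round costs $O(\lambda^2X)$, and $X\le W$. If $X>m$, it costs $O(\lambda^2W)$, and $W\le m+m^{4/5}X^{1/5}\le2X$. So every round costs $O(\lambda^2\min\{X,W\})$, including the time to sort the estimates.

On $\mathcal E$, the set $C$ is nonempty and each of its nodes has $1/\eta\le8/\Delta_v$. Therefore

$$\frac{|C|}{\eta^2}\le64H,\qquad\sum_{v\in C}\frac{s(v)^2}{\eta^2}\le64H_{rel},\qquad\frac1\eta\le\frac8\Delta.$$

It follows that $\min\{X,W\}=O(T)$, and the total time on $\mathcal E$ is $O(\lambda^3T)$.

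In every execution, the total time is $O(\lambda^2\sum_{r\le r_{max}}n4^r)=O(\lambda^2n/\varepsilon^2)$. The complement of $\mathcal E$ thus contributes $O(\lambda^2)$ to the expectation. Since $T\ge1$, the theorem follows. ∎

**Proof of Theorem 3.** Define $\mathcal E$ as above and assume it holds. A node accepted in Line 5 has $s(v)\ge\tau$, and a node deleted in Line 6 has $s(v)<\tau$. In the last round $\eta\le\varepsilon/2$. So Line 4 includes every remaining node of score at least $\tau+\varepsilon$, and excludes every one of score at most $\tau-\varepsilon$. The answer is therefore correct.

A node that survives a round has $|\hat s(v)-\tau|\le\eta$, and hence $\mathrm{gap}(v)\le2\eta$. As in Lemma 6, every candidate then satisfies $\Delta_v\le8\eta$ at the start of each round. The probability and time analysis of Theorem 2 applies without change. ∎

**Proof of Theorem 4.** *The graphs.* Take nodes $u,u',w$, nodes $x_j,y_j$ for $j\le D$, and nodes $v_i,v_i'$ for $i\le k$. Set

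$$I(u)=\{u'\},\qquad I(u')=I(x_j)=\{w\},\qquad I(w)=I(y_j)=\emptyset.$$

The remaining edges are specified by a $k\times D$ binary matrix. If entry $(i,j)$ is 1, add $x_j\to v_i$ and $y_j\to v_i'$. If it is 0, add $y_j\to v_i$ and $x_j\to v_i'$. Order the in-lists of $v_i,v_i'$ by $j$, and the out-lists of $x_j,y_j$ by $i$. The degrees do not depend on the matrix, and any probe can be answered by reading at most one entry.

Require row $i$ to contain exactly $(\frac12+\frac{\sigma_i}h)D$ ones, where $\sigma_i\in\{-1,1\}$. By (1), $s(u',x_j)=c$ and $s(u',y_j)=0$. Hence

$$s(v_i)=c^2\Big(\frac12+\frac{\sigma_i}h\Big),\qquad s(v_i')=c^2\Big(\frac12-\frac{\sigma_i}h\Big),$$

and every other node apart from $u$ has score 0.

For either query, these $2k$ nodes have $\Delta_v=\Theta(1/h)$, and the other $2D+2$ nodes have $\Delta_v=\Theta(1)$. Thus $H=\Theta(kh^2)$. Since $\varepsilon\le c^2/h$, a correct answer contains $v_i$ exactly when $\sigma_i=1$.

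*One row.* Choose the signs independently and uniformly. Given the signs, choose each row independently and uniformly among the strings of the required weight. Let $q=\lfloor h^2/400\rfloor\le D/8$, and consider a deterministic procedure that reads $q$ distinct entries of one row.

Suppose it has read $j<q$ entries, of which $e$ are ones. Given the sign $\sigma$, the next entry is 1 with probability

$$p_\sigma=\frac{(1/2+\sigma/h)D-e}{D-j}.$$

At least $D/4$ ones and $D/4$ zeros remain, so $p_\sigma\in[1/4,3/4]$. Also $p_1-p_{-1}\le16/(7h)$. The Kullback–Leibler divergence between the two laws of the next entry is therefore at most

$$\frac{(p_1-p_{-1})^2}{p_{-1}(1-p_{-1})}\le\frac{28}{h^2}.$$

By the chain rule, the two laws of the transcript have divergence at most $28q/h^2\le0.07$. By Pinsker's inequality, their total variation distance is below $1/5$. So the procedure identifies $\sigma$ with probability at most $3/5$.

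*All rows.* Let $q_i$ be the number of entries of row $i$ read in answering the algorithm's probes. Fix the algorithm's random bits and all other rows, and stop it just before it would read entry number $q+1$ of row $i$. The one-row bound shows that the event "$\sigma_i$ is identified and $q_i\le q$" has probability at most $3/5$. Hence $\Pr[q_i>q]\ge2/3-3/5=1/15$, and

$$\mathrm E\Big[\sum_{i=1}^kq_i\Big]\ge\frac{k(q+1)}{15}\ge\frac{kh^2}{6000}.$$

Some member of the family attains at least this average, which is $\Omega(H)$. ∎

**Proof of Corollary 1.** Parts 1 and 2 are Theorem 1 with $\eta=\varepsilon$, taking $C=V\setminus\{u\}$ and $|C|=1$ respectively.

For part 3, run Algorithm 3 with $\eta=\varepsilon$, $C=V\setminus\{u\}$ and $K=\max\{K_0,\lceil\sqrt{8/(\beta^3\varepsilon)}\rceil\}$. Draw no samples, and set $\bar Y(z)=0$. Equation (9) becomes $\xi(z)=M(z)$. Lemma 4 bounds $|M(z)|$ by $\rho$, so the boundedness induction still holds. By Lemmas 3(1) and 5,

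$$|\hat s(v)-s^L(v)|\le\rho\,\mu_v\le\frac4{\beta^3K^2}\le\frac\varepsilon2.$$

Together with (3), this bounds the error by $\varepsilon$. The running time is $O(mK\log^2\frac n\varepsilon)$. ∎
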